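# Sharp error estimates for the finite element approximation of a semilinear elliptic control problem with finitely many state constraints on randomly perturbed meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear finite elements are applied to a semilinear elliptic control problem in a convex polygon with smooth data, finitely many controls, and state constraints in finitely many interior points. Near these points, the mesh is a lattice with randomly displaced nodes or randomly chosen diagonals. Under linear independence, strict complementarity and a second-order sufficient condition, the control error on the worst such mesh is $h^2(\kappa|\log h|+O(1))$, where $\kappa\ge0$ is given by a cell problem. The mean error is $O(h^2)$. If the points are moved to their worst position in small discs, the error is $h^2(\frac12\max\kappa\,\log|\log h|+O(1))$ with high probability. For displaced nodes, $\kappa$ is positive whenever the optimal state has a nonzero Hessian at an active point. The same iterated logarithm is obtained for the interior maximum norm error of the state.

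## 1. Introduction

This paper is concerned with the logarithm in the finite element error estimate for a semilinear elliptic control problem with a control vector $u\in\mathbb R^m$ and finitely many point constraints on the state. Merino, Tröltzsch and Vexler [13] proved

$$|\bar u-\bar u_h|\le Ch^2|\log h|$$

on quasi-uniform meshes. They observed an order close to $h^2$ and pointed out that a logarithm is hard to detect numerically. However, the logarithm enters only through the state error in a few points, and it might need a very special mesh around them. We therefore ask: *how many of the admissible meshes really produce the logarithm, and what is the order on a typical one?*

We answer this for two-dimensional meshes that are, near the constraint points, random perturbations of a lattice of width $h$. We assume smooth data and add strict complementarity to the optimality conditions of [13]. Let $X$ be the tuple of constraint points, which may vary in small discs. We construct a constant $\kappa(X)\ge0$, with maximum $\kappa^*$, such that $h^{-2}|\bar u-\bar u_h|$ behaves as follows.

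| | fixed points $X$ | worst points $X$ |
|---|---|---|
| worst mesh | $\kappa(X)\lvert\log h\rvert+O(1)$ | $\kappa^*\lvert\log h\rvert+O(1)$ |
| random mesh | $O(1)$ in the mean | $\frac12\kappa^*\log\lvert\log h\rvert+O(1)$ with high probability |

If the nodes are displaced, by however small a fraction of $h$, then $\kappa(X)>0$ except in a degenerate case that we characterize. The estimate of [13] is then sharp. Nevertheless, the probability of an error larger than $th^2$ is doubly exponentially small in $t$.

For the Ritz projection, the necessity of the logarithm is known from examples by Haverkamp [9], Blum, Lin and Rannacher [3] and Andreev [2], and from Kopteva [11] in three dimensions. The factor is absent on uniform meshes [3]. On general quasi-uniform meshes, it is absent in $L^p$, $2\le p<\infty$, by Rannacher and Scott [15], and in an exponential Orlicz norm by Durán [6]. These estimates do not improve the bound in a prescribed point or in the maximum norm. The logarithm also appears in parameter identification with point measurements [16] and in distributed control with finitely many state constraints [12].

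Randomly displaced nodes were used by Abdulle and Garegnani [1] for a posteriori estimates and inverse problems. We know of no earlier determination of the pointwise or maximum norm error on random meshes.

Our proof combines several familiar ideas: regularized Green's functions, the interior gradient estimate of Schatz and Wahlbin [17], and finite-volume cell problems as in stochastic homogenization [5]. The splitting of a random sum into a worst-case part and a concentrated part is modelled on Montgomery-Smith [14]. The search for a rare local pattern follows the Erdős–Rényi law [7]. The main step is to write the finite element error, which depends nonlinearly and nonlocally on the mesh, as a sum of independent terms up to $O(h^2)$.

Section 2 contains the control problem and our assumptions. In Section 3, we introduce the meshes, state the estimates for the Ritz projection and derive those for the control. Explicit constants are computed in Section 4. The analysis of the Ritz projection is carried out in Section 5.

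## 2. Optimal control problem and optimality conditions

### 2.1. Definition of the problem and main assumptions

For $X=(x_1,\dots,x_\ell)\in\Omega^\ell$, we consider

$$(\mathrm{OCP})\qquad\begin{cases}\min f(u)=\int_\Omega L(z,y_u(z),u)\,dz,\qquad u_a\le u\le u_b,\\ g_i(y_u(x_i))=0,\quad i=1,\dots,\ell_0,\\ g_i(y_u(x_i))\le0,\quad i=\ell_0+1,\dots,\ell.\end{cases}$$

Here $y_u\in H_0^1(\Omega)$ solves $Ay+d(\cdot,y,u)=0$, where $Ay=-\operatorname{div}(\mathsf a\nabla y)$. We write $a(y,\eta)=\int_\Omega\mathsf a\nabla y\cdot\nabla\eta$ and fix open sets $\Omega_0\Subset\Omega_1\Subset\Omega$.

**Main assumptions.**

**(A.1)** $\Omega\subset\mathbb R^2$ is a convex polygon. The matrix $\mathsf a$ is symmetric and uniformly positive definite. The data $\mathsf a,d,L,g_i$ are of class $C^\infty$ up to $\partial\Omega$, and $\partial d/\partial y\ge0$.

**(A.2)** For a tuple $\bar X$ of distinct points of $\Omega_0$, a local solution $\bar u$ is given with the following properties. The gradients of the active state and control constraints are linearly independent. The multipliers of the active inequalities are positive. The Hessian of the Lagrangian is positive definite on the common kernel of the active gradients.

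**Notation.** Euclidean norms of vectors and matrices are denoted by $|\cdot|$. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ are independent of $h$, of the mesh and of the points. The parameter $h$ is always sufficiently small. We set

$$W=H^2(\Omega)\cap H_0^1(\Omega)\cap C^3(\bar\Omega_1).$$

By $H^2$-regularity [8] and interior Schauder estimates, $u\mapsto y_u$ is smooth from $\mathbb R^m$ to $W$, and $(u,x)\mapsto y_u(x)$ is smooth on $\mathbb R^m\times\Omega$.

### 2.2. The optimality system

Let $\mathcal A$ be the set of active state constraints, including the equalities. For $i\in\mathcal A$, put $c_i=y_{\bar u}(\bar x_i)$. Linear independence gives $g_i'(c_i)\ne0$, so that $g_i(y)=0$ is locally equivalent to $y=c_i$.

Let $G(u)$ collect the functions $y_u(x_i)-c_i$, $i\in\mathcal A$, and $u_j-\bar u_j$ for the active bounds. The optimality system reads

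$$\Psi(u,\lambda):=\big(\nabla f(u)+G'(u)^\top\lambda,\ G(u)\big)=0.\tag{2.1}$$

Its Jacobian is invertible by (A.2). The implicit function theorem yields disjoint closed discs $D_i\subset\Omega_0$, centred at $\bar x_i$, and a smooth branch $(\bar u(X),\lambda(X))$ on $\mathcal X=D_1\times\dots\times D_\ell$. Along this branch, (A.2) holds with the same active set.

Let $(S\ \ P)$ be the first $m$ rows of $\Psi'(\bar u(X),\lambda(X))^{-1}$, where $S$ is $m\times m$. With $B=G'(\bar u(X))$, the block structure of $\Psi'$ gives

$$S=S^\top,\qquad\operatorname{range}S=\ker B,\qquad BP=\mathrm{Id}.\tag{2.2}$$

If $P_i$ is the column of $P$ belonging to $i\in\mathcal A$, we define

$$w_i^X=P_i\,y_u+\lambda_i\,S\,\nabla_uy_u\quad\text{at }u=\bar u(X).\tag{2.3}$$

The mapping $X\mapsto w_i^X\in W^m$ is Lipschitz.

## 3. The discretized optimal control problem

### 3.1. Random meshes and finite element scheme

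Fix $0\le\delta\le1/8$ and let $\Sigma$ be either $\{+\}$ or $\{+,-\}$. Let

$$\xi_k=(\beta_k,s_k),\qquad k\in\mathbb Z^2,$$

be independent and uniformly distributed on $\{\beta\in\mathbb R^2:|\beta|\le\delta\}\times\Sigma$.

The node with index $k$ is placed at $k+\beta_k$. *Cell* $k$ is the quadrilateral whose nodes have the indices $k$, $k+e_1$, $k+e_1+e_2$, $k+e_2$. It is cut along the diagonal through node $k$ if $s_k=+$, and along the other diagonal otherwise. This defines a uniformly shape regular triangulation $\mathcal T(\xi)$ of the plane. We write $(\tau_k\xi)_{k'}=\xi_{k+k'}$.

**(A.3)** For each $h$ in a set accumulating at $0$ and each $\xi$, a conforming triangulation $\mathcal T_h(\xi)$ of $\Omega$ is given, measurably in $\xi$. Its triangles have diameter at most $C_0h$ and contain a disc of radius $h/C_0$. It contains all triangles of $h\mathcal T(\xi)$ that meet $\Omega_1$.

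On the unit square, one may use $h\mathcal T(\xi)$ with $1/h\in\mathbb N$ and the boundary nodes kept fixed. Other lattices reduce to $\mathbb Z^2$ by a linear change of variables.

Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions and $R_h$ the Ritz projection for $a$. The discrete state $y_{h,u}\in V_h$ solves

$$a(y_{h,u},\eta)+(d(\cdot,y_{h,u},u),\eta)=0\qquad\forall\eta\in V_h.$$

Substituting it for $y_u$ defines $(\mathrm{OCP}_h)$, $f_h$, $G_h$ and $\Psi_h$.

We use the standard estimate

$$\|w-R_hw\|_{L^2(\Omega)}+h\|w-R_hw\|_{L^\infty(\Omega)}\le Ch^2\|w\|_{H^2(\Omega)},\tag{3.1}$$

cf. [4]. We also use the following results of [13, Section 3]. For $u$ in a bounded box, $y_{h,u}$ is uniformly bounded, and

$$\begin{gathered}\|y_u-y_{h,u}\|_{L^2}+\|\nabla_u(y_u-y_{h,u})\|_{L^2}+\|f-f_h\|_{C^2}\le Ch^2,\\ \|G-G_h\|_{C^2}\le Ch^2|\log h|.\end{gathered}\tag{3.2}$$

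Both $y_{h,u}-R_hy_u$ and the components of $\nabla_uy_{h,u}-R_h\nabla_uy_u$ have the form $R_hA^{-1}g$, where $\|g\|_{L^2}\le Ch^2$ by (3.2). Hence $H^2$-regularity and (3.1) give

$$\|y_{h,u}-R_hy_u\|_{L^\infty(\Omega)}+\|\nabla_uy_{h,u}-R_h\nabla_uy_u\|_{L^\infty(\Omega)}\le Ch^2.\tag{3.3}$$

### 3.2. Sharp $L^\infty$-error estimates

We first define the constant of the error. For a symmetric matrix $H$, put

$$q_H(z)=\tfrac12z^\top Hz,\qquad\varepsilon_H=q_H-Iq_H,$$

where $I$ is nodal interpolation on $\mathcal T(\xi)$. Adding an affine function to $q_H$ does not change $\varepsilon_H$.

The *block* $Q_N(\xi)$ is the union of the cells $k\in\{0,\dots,N-2\}^2$. It depends only on $\xi_k$, $k\in\{0,\dots,N-1\}^2$. Let $V_0$ be the space of continuous piecewise linear functions on the block with zero boundary values. For fixed $x$, let $\chi_H\in\varepsilon_H+V_0$ solve the cell problem

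$$\int_{Q_N}\mathsf a(x)\nabla\chi_H\cdot\nabla\eta\,dz=0\qquad\forall\eta\in V_0.$$

We set

$$\Phi_N^x(\xi;H,K)=N^{-2}\int_{Q_N}\mathsf a(x)\nabla\chi_H\cdot\nabla\varepsilon_K\,dz,\qquad\sigma_N^x(H,K)=\max_\xi\Phi_N^x(\xi;H,K),$$

with $\Phi_1^x=0$. Finally, let

$$\Gamma_{x,h}(z)=-\frac{\log\big(z^\top\mathsf a(x)^{-1}z+h^2\big)}{4\pi\sqrt{\det\mathsf a(x)}},\qquad\Gamma_x=\Gamma_{x,0}.$$

**Lemma 1.** *Assume (A.1) and (A.3), and let $x\in\Omega_0$. The limit $\sigma^x=\lim_{N\to\infty}\sigma_N^x$ exists, and*

$$|\sigma^x(H,K)-\sigma_N^x(H,K)|\le CN^{-1/4}|H||K|.\tag{3.4}$$

*The function*

$$\Lambda(x,H)=\int_{|z|=1}\sigma^x\big(H,D^2\Gamma_x(z)\big)\,ds(z)$$

*is a seminorm in $H$. It is Lipschitz in $(x,H)$ for bounded $H$. If $\delta>0$, it is a norm in $H$.*

We abbreviate

$$\Lambda_w(x)=\Lambda(x,D^2w(x)),\qquad Z(x,w)=h^{-2}(w-R_hw)(x).$$

**Theorem 1.** *Assume (A.1) and (A.3), and fix $b,r>0$. There is $C=C(b,r)$ such that the following holds for $x\in\Omega_0$ and $\|w\|_W\le1$.*

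(a) *For every $\xi$, $|Z(x,w)|\le\Lambda_w(x)|\log h|+C$.*

(b) *Let $R\ge1$. With probability at least $1-e^{-R^2}$, we have $|Z(x,w)|\le\Lambda_w(x)\log R+C$ for all $w$ simultaneously.*

(c) *Let $1\le R\le1/h$. There is an event of probability at least $e^{-CR^2}$ on which $Z(x,w)\ge\Lambda_w(x)\log R-C$. It depends only on the $\xi_k$ with $|hk-x|\le r$.*

(d) *With probability at least $1-h^b$, we have $|Z(x,w)|\le\frac12\Lambda_w(x)\log|\log h|+C$ for all $x$ and $w$ simultaneously.*

(e) *Let $D\subset\Omega_0$ be a closed disc with centre $x$ and radius $h^{1/2}$. With probability at least $1-h^b$, we have $\max_DZ(\cdot,w)\ge\frac12\Lambda_w(x)\log|\log h|-C$.*

Lemma 1 and Theorem 1 are proved in Section 5. They determine the maximum norm error up to $O(h^2)$.

**Theorem 2.** *Assume (A.1) and (A.3). Fix $w\in W$, $b>0$ and a closed disc $D\subset\Omega_0$, and put $\Lambda^*=\max_D\Lambda_w$. Then*

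$$\sup_\xi\|w-R_hw\|_{L^\infty(D)}=h^2\big(\Lambda^*|\log h|+O(1)\big),$$

*whereas, with probability at least $1-h^b$,*

$$\|w-R_hw\|_{L^\infty(D)}=h^2\big(\tfrac12\Lambda^*\log|\log h|+O(1)\big).$$

*For $w=y_u$, both statements hold with $y_{h,u}$ in place of $R_hw$.*

*Proof.* The upper bounds are (a) and (d). For the first lower bound, use (c) with $R=1/h$ at a maximum point of $\Lambda_w$. For the second, use (e) on a subdisc of $D$ containing this point. On that subdisc, $\Lambda_w=\Lambda^*+O(h^{1/2})$. The last assertion follows from (3.3). ∎

### 3.3. Application to the optimal control problem

**Lemma 2.** *Assume (A.1)–(A.3). For all $X\in\mathcal X$ and all $\xi$, problem $(\mathrm{OCP}_h)$ has a strict local solution $\bar u_h(X)$ with*

$$h^{-2}\big(\bar u_h(X)-\bar u(X)\big)=\sum_{i\in\mathcal A}Z(x_i,w_i^X)+O(1),\tag{3.5}$$

*where $Z$ acts componentwise.*

*Proof.* Put $\zeta=(\bar u(X),\lambda(X))$. By (3.2), $\Psi_h-\Psi=O(h^2|\log h|)$ in $C^1$ near $\zeta$. The matrices $\Psi'(\zeta)^{-1}$ are bounded on $\mathcal X$. The contraction principle therefore gives a locally unique zero $\zeta_h=(\bar u_h,\lambda_h)$ of $\Psi_h$ with $|\zeta_h-\zeta|\le Ch^2|\log h|$.

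The inactive constraints, the signs of the multipliers and the second-order condition persist. Thus $\bar u_h$ is a strict local solution. Taylor expansion yields

$$\zeta_h-\zeta=\Psi'(\zeta)^{-1}(\Psi-\Psi_h)(\zeta)+O(h^4|\log h|^2).$$

Since $\nabla f-\nabla f_h=O(h^2)$, the first $m$ rows read, at $u=\bar u(X)$,

$$\bar u_h-\bar u=\sum_{i\in\mathcal A}\Big(\lambda_iS\,\nabla_u(y_u-y_{h,u})+P_i\,(y_u-y_{h,u})\Big)(x_i)+O(h^2).$$

Now apply (3.3) and (2.3). ∎

By local uniqueness, $\bar u_h(X)$ is the discrete solution considered in [13]. We define

$$\kappa(X)=\max_{|p|=1}\sum_{i\in\mathcal A}\Lambda_{p\cdot w_i^X}(x_i),\qquad\kappa^*=\max_{\mathcal X}\kappa,\qquad E_h(X)=|\bar u_h(X)-\bar u(X)|.$$

Our main result is the following.

**Theorem 3.** *Assume (A.1)–(A.3).*

(i) *Uniformly in $X\in\mathcal X$,*

$$\sup_\xi E_h(X)=h^2\big(\kappa(X)|\log h|+O(1)\big).$$

(ii) *For each fixed $b>0$, with probability at least $1-h^b$,*

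$$\sup_{X\in\mathcal X}E_h(X)=h^2\big(\tfrac12\kappa^*\log|\log h|+O(1)\big).$$

(iii) *Uniformly in $X$, $\mathbb E\,E_h(X)\le Ch^2$. If $\kappa=\kappa(X)>0$, then, with constants depending on $X$,*

$$\exp\big(-Ce^{2t/\kappa}\big)\le\mathbb P\big(E_h(X)>th^2\big)\le C\exp\big(-ce^{2t/\kappa}\big).$$

*The upper bound holds for all $t\ge0$, and the lower bound for $0\le t\le\kappa|\log h|-C$.*

(iv) *Let $\delta>0$. Then $\kappa(X)=0$ if and only if, at $u=\bar u(X)$,*

$$D^2y_u(x_i)=0,\qquad\lambda_i\,D^2(v\cdot\nabla_uy_u)(x_i)=0\qquad\forall i\in\mathcal A,\ v\in\ker G'(u).$$

*Proof.* We multiply (3.5) by unit vectors $p$ and apply Theorem 1 to the functions $p\cdot w_i^X$, which are bounded in $W$. We take $2r$ smaller than the mutual distances of the discs $D_i$.

*Upper bounds.* Parts (a) and (d) give the upper bounds in (i) and (ii). Part (b) gives

$$\mathbb P\big(E_h(X)>h^2(\kappa(X)\log R+C)\big)\le\ell e^{-R^2},\qquad R\ge1.$$

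This implies the bound for the mean. With $R=e^{(t-C)/\kappa}$, it also gives the upper tail bound, which is trivial when $R<1$.

*Lower bounds for fixed $X$.* Let $p$ attain $\kappa(X)$. The events of part (c) for the points $x_i$ and the functions $p\cdot w_i^X$ are independent. Therefore

$$\mathbb P\big(E_h(X)\ge h^2(\kappa(X)\log R-C)\big)\ge e^{-CR^2},\qquad1\le R\le1/h.$$

The choice $R=1/h$ completes (i). The choice $R=e^{(t+C+1)/\kappa}$ completes (iii).

*Lower bound in (ii).* Let $X^*$ and $p$ attain $\kappa^*$. For each $i\in\mathcal A$, choose a subdisc of $D_i$ of radius $h^{1/2}$ that contains $x_i^*$. By (e), with probability at least $1-\ell h^{b+1}$, these subdiscs contain points $x_i$ with

$$\sum_{i\in\mathcal A}Z(x_i,p\cdot w_i^{X^*})\ge\tfrac12\kappa^*\log|\log h|-C.$$

Put $x_i=x_i^*$ for $i\notin\mathcal A$. Then $|X-X^*|\le Ch^{1/2}$. By (a), replacing $w_i^{X^*}$ by $w_i^X$ changes the sum by $O(h^{1/2}|\log h|)$. Now (3.5) gives the assertion.

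*Part (iv).* Since $\Lambda$ is a norm, $\kappa(X)=0$ means that all components of $w_i^X$ have zero Hessian at $x_i$, for every $i\in\mathcal A$. By (2.2), the $i$-th component of $Bw_i^X$ is $y_u$. Hence the two summands in (2.3) must have zero Hessian separately. As $S$ is symmetric with range $\ker B$, this is the stated condition. ∎

**Corollary 1.** *Assume (A.1)–(A.3) with $h=2^{-\nu}$, $\nu\in\mathbb N$, and draw the meshes for different $\nu$ independently. For each $X\in\mathcal X$, almost surely,*

$$\limsup_{h\to0}\frac{|\bar u_h(X)-\bar u(X)|}{h^2\log\log|\log h|}=\frac{\kappa(X)}2.$$

*Proof.* For $\kappa=0$, use (i). Otherwise insert $t=\frac\kappa2(1\pm\epsilon)\log\log\nu$ in (iii). The probabilities are summable for the plus sign and not summable for the minus sign. The Borel–Cantelli lemmas give the result. ∎

**Remark 1.** The bound $\mathbb E|\bar u_h-\bar u|\le Ch^2$ does not need strict complementarity. Under linear independence and the strong second-order condition, [13, Section 5.3] bounds the control error by the errors in $\nabla f$, in the constraints and in their gradients, all taken at $\bar u_h$. By (3.2) and (3.3), these are at most

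$$Ch^2\Big(1+\sum_i\sup_{\|w\|_W\le1}|Z(x_i,w)|\Big).$$

Theorem 1(b) bounds the mean of this expression by $Ch^2$.

## 4. Examples

**Example 1.** Let $A=-\Delta$, $\delta=0$ and $\Sigma=\{+,-\}$, so that only the diagonals are random. For every choice of diagonals, the stiffness matrix is the five-point Laplacian. If $\operatorname{tr}K=0$, it follows that $\chi_K=\varepsilon_K$, and hence

$$\Phi_N(\xi;H,K)=N^{-2}\int_{Q_N}\nabla\varepsilon_H\cdot\nabla\varepsilon_K.$$

On the unit cell with $s_0=+$,

$$\varepsilon_H=\tfrac12H_{11}z_1(z_1-1)+\tfrac12H_{22}z_2(z_2-1)+H_{12}\big(z_1z_2-\min\{z_1,z_2\}\big).$$

The other diagonal is obtained by reflection. Integration shows that cell $k$ contributes

$$\tfrac1{12}(H_{11}K_{11}+H_{22}K_{22})+\tfrac13H_{12}K_{12}+\tfrac{s_k}{12}K_{12}\operatorname{tr}H.$$

Maximization replaces the last term by its absolute value. On the unit circle, $D^2\Gamma_x$ is trace-free with mean zero, and $\partial_1\partial_2\Gamma_x=\sin(2\theta)/(2\pi)$. Thus

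$$\Lambda(x,H)=\frac{|\operatorname{tr}H|}{6\pi}.$$

This agrees with the coefficient of the logarithm on Andreev's mesh, cf. [11, Remark 3.5]. For random diagonals, Theorem 2 gives, with probability at least $1-h^b$,

$$\|w-R_hw\|_{L^\infty(D)}=\frac{\|\Delta w\|_{L^\infty(D)}}{12\pi}\,h^2\log|\log h|+O(h^2).$$

**Example 2.** On $\Omega=(0,1)^2$, use the meshes of Example 1 and put $\varphi=\sin(\pi z_1)\sin(\pi z_2)$. We minimize $\frac12(u-2)^2$ subject to

$$-\Delta y=2\pi^2u\,\varphi,\qquad y|_{\partial\Omega}=0,\qquad0\le u\le3,\qquad y(x_1)\le1,$$

where $x_1$ is near the centre. Then $\bar u=1/\varphi(x_1)$, and (A.2) holds. We find $S=0$, $w_1^X=\varphi/\varphi(x_1)^2$ and

$$\kappa=\frac{\pi}{3\varphi(x_1)}.$$

At the centre, the worst choice of diagonals gives the error $\frac\pi3h^2|\log h|+O(h^2)$. The fraction of choices with an error above $th^2$ is at most $C\exp(-ce^{6t/\pi})$.

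## 5. Error estimates for the Ritz projection on a perturbed lattice

### 5.1. Representation of the error

Throughout this section, $\|w\|_W\le1$ and $e=w-R_hw$. Nodal interpolation in $V_h$ is denoted by $I_h$. Fix $r_0\in(0,r/2]$ such that the $4r_0$-neighbourhood $\Omega'$ of $\Omega_0$ satisfies $\Omega'\Subset\Omega_1$. Choose $\omega\in C_c^\infty(\Omega_1)$ with $\omega=1$ on $\Omega'$.

For smooth coefficients, quasi-uniform meshes and $U\Subset U'\Subset\Omega$, Schatz and Wahlbin [17] proved

$$\|e\|_{W^{1,\infty}(U)}\le C\Big(\min_{\eta\in V_h}\|w-\eta\|_{W^{1,\infty}(U')}+\|e\|_{L^2(U')}\Big).$$

This estimate contains no logarithm. Together with (3.1), it gives

$$\|e\|_{W^{1,\infty}(U)}\le Ch\qquad\text{for each fixed }U\Subset\Omega_1.\tag{5.1}$$

We use the regularized Green's function $\phi_x=\omega\,\Gamma_{x,h}(\cdot-x)$. It satisfies

$$|D^2\phi_x(z)|\le C(|z-x|+h)^{-2}.\tag{5.2}$$

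**Lemma 3.** *For $x,x'\in\Omega'$,*

$$|e(x)-a(e,\phi_x-I_h\phi_x)|\le Ch^2,\tag{5.3}$$

$$|e(x)-e(x')|\le Ch^2\log(2+|x-x'|/h).\tag{5.4}$$

*Proof.* (i) Let $\psi\in W^{2,1}$ be supported in a fixed compact subset of $\Omega_1$. Such functions are continuous in two dimensions. Galerkin orthogonality, (5.1) and the interpolation estimate [4] give

$$|a(e,\psi)|=|a(e,\psi-I_h\psi)|\le Ch^2\|D^2\psi\|_{L^1}.\tag{5.5}$$

Let $g\in L^{4/3}$ vanish outside $\operatorname{supp}\omega$. Put $\psi=\tilde\omega A^{-1}g$, where $\tilde\omega\in C_c^\infty(\Omega_1)$ equals one on $\operatorname{supp}\omega$. The energy estimate and interior regularity give

$$\|\psi\|_{W^{2,4/3}}+\|A\psi-g\|_{L^2}\le C\|g\|_{L^{4/3}}.$$

By (5.5) and (3.1),

$$|(e,g)|\le|a(e,\psi)|+|(e,A\psi-g)|\le Ch^2\|g\|_{L^{4/3}}.\tag{5.6}$$

(ii) We compute

$$\rho:=-\operatorname{div}\big(\mathsf a(x)\nabla\Gamma_{x,h}\big)=\frac{h^2}{\pi\sqrt{\det\mathsf a(x)}\,\big(z^\top\mathsf a(x)^{-1}z+h^2\big)^2}.$$

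Thus $\int\rho=1$ and $\int|z|\rho\le Ch$. Moreover, $A\phi_x=\omega\rho(\cdot-x)+g$ with $|g(z)|\le C|z-x|^{-1}$, so that (5.6) applies to $g$. Since $\omega e$ has Lipschitz constant $Ch$, we obtain $a(e,\phi_x)=e(x)+O(h^2)$. This is (5.3).

(iii) Put $t=|x-x'|$. For $|z-x|>2t$, we have $|D^2(\phi_x-\phi_{x'})(z)|\le Ct|z-x|^{-3}$. On the remaining disc we use (5.2). Hence

$$\|D^2(\phi_x-\phi_{x'})\|_{L^1}\le C\log(2+t/h).$$

Now (5.4) follows from (5.3) and (5.5). ∎

### 5.2. The cell problem

Since $\varepsilon_K-\chi_K\in V_0$, we have

$$\Phi_N^x(\xi;H,K)=N^{-2}\int_{Q_N}\mathsf a(x)\nabla\chi_H\cdot\nabla\chi_K.$$

This is a symmetric bilinear form, bounded by $C|H||K|$.

**Lemma 4.** *If $\xi$ and $\xi'$ have the same diagonals, then*

$$|\Phi_N^x(\xi;H,K)-\Phi_N^{x'}(\xi';H,K)|\le C\Big(|x-x'|+\max_{k\in\{0,\dots,N-1\}^2}|\beta_k-\beta_k'|\Big)|H||K|.$$

*Proof.* By polarization, we may take $K=H$. Then $N^2\Phi_N$ is the minimum of the energy of $\varepsilon_H+\eta$ over $\eta\in V_0$.

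On each triangle, this energy is a quadratic form in $H$ and the differences of the nodal values of $\eta$. Its coefficients are Lipschitz functions of $x$ and the three displacements. For a minimizer, the squares of the nodal differences sum to at most $CN^2|H|^2$. It remains to insert the nodal values of each minimizer into the other problem. ∎

Next, we compare the true error with the cell problem. Fix $x\in\Omega_0\cap h\mathbb Z^2$ and shift the indices so that $x$ has index $0$. Put

$$H=D^2w(x),\qquad\hat e(z)=h^{-2}e(x+hz),\qquad\hat w(z)=h^{-2}w(x+hz),\qquad\hat{\mathsf a}(z)=\mathsf a(x+hz).$$

For $|z|\le2r_0/h$, the rescaled mesh is $\mathcal T(\xi)$, and

$$|\nabla\hat e|\le C,\qquad|\hat{\mathsf a}(z)-\mathsf a(x)|+|D^2\hat w(z)-H|\le Ch|z|.\tag{5.7}$$

**Lemma 5.** *Let the block $Q=k+Q_N(\tau_k\xi)$ lie in $\{|z|\le R\}$, where $1\le R\le2r_0/h$. Then*

$$\Big|N^{-2}\int_Q\mathsf a(x)\nabla\hat e\cdot\nabla\varepsilon_K-\Phi_N^x(\tau_k\xi;H,K)\Big|\le C(N^{-1/4}+hR)|K|.$$

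*Proof.* The function $\theta=\hat e-(\hat w-I\hat w)$ is piecewise linear, and $|\nabla\theta|\le C$. By (5.4), there is a constant $\theta_0$ with $|\theta-\theta_0|\le C\sqrt N$ on $Q$.

For a node of $Q$, let $n$ be the maximum norm distance of its index from the indices of the boundary nodes. Define $\tilde\theta\in V_0$ by the nodal values

$$\min\{1,n/\sqrt N\}\,(\theta-\theta_0).$$

Then $|\nabla\tilde\theta|\le C$, and $\nabla\tilde\theta=\nabla\theta$ outside a set of area $CN^{3/2}$. By (5.7), the function $\tilde e=\varepsilon_H+\tilde\theta$ satisfies

$$\|\nabla(\tilde e-\hat e)\|_{L^2(Q)}\le CN(N^{-1/4}+hR).\tag{5.8}$$

Now $\eta=\tilde e-\chi_H$ belongs to $V_0$. Galerkin orthogonality gives $\int_Q\hat{\mathsf a}\nabla\hat e\cdot\nabla\eta=0$. With the equation for $\chi_H$, we obtain

$$\int_Q\mathsf a(x)\nabla\eta\cdot\nabla\eta=\int_Q\mathsf a(x)\nabla(\tilde e-\hat e)\cdot\nabla\eta+\int_Q(\mathsf a(x)-\hat{\mathsf a})\nabla\hat e\cdot\nabla\eta.$$

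Consequently, the bound (5.8) also holds for $\eta$, and hence for $\hat e-\chi_H$. Since $\|\nabla\varepsilon_K\|_{L^2(Q)}\le CN|K|$, the lemma follows. ∎

*Proof of Lemma 1.* (i) *Existence of the limit.* Fix $M,N$, a configuration $\xi$, and $|H|,|K|\le1$. Take $w=\omega q_H$ and lattice points $x_h\to x$. For each $h$, use the mesh in which the configuration seen from $x_h$ is $\xi$.

Apply Lemma 5 to $Q_{MN}(\xi)$ and to its $M^2$ subblocks $k+Q_N(\tau_k\xi)$, $k\in N\{0,\dots,M-1\}^2$. The gaps between the subblocks have area $O(M^2N)$, and the integrand is bounded. Letting $h\to0$, we find

$$\Big|\Phi_{MN}^x(\xi;H,K)-M^{-2}\sum_k\Phi_N^x(\tau_k\xi;H,K)\Big|\le CN^{-1/4}.$$

The summands depend on disjoint sets of variables and can be maximized separately. Hence $|\sigma_{MN}^x-\sigma_N^x|\le CN^{-1/4}$. Interchanging $M$ and $N$ shows that $(\sigma_N^x)$ is a Cauchy sequence, and (3.4) follows.

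As a limit of maxima of bilinear forms, $\sigma^x$ is sublinear in each argument and satisfies $\sigma^x(-H,K)=\sigma^x(H,-K)$. The Lipschitz bounds for $\Phi_N^x$ carry over to $\sigma^x$ and $\Lambda$.

(ii) *The seminorm property.* Let $g$ be continuous and homogeneous of degree $-2$, and let $U$ be a bounded convex neighbourhood of $0$. Polar coordinates give

$$\int_{2U\setminus U}g\,dz=\log2\int_{|z|=1}g\,ds.\tag{5.9}$$

Since $\nabla\Gamma_x$ is homogeneous of degree $-1$, the divergence theorem on an annulus yields

$$\int_{|z|=1}D^2\Gamma_x\,ds=0.\tag{5.10}$$

Let $T=\mathsf a(x)^{1/2}T_0\,\mathsf a(x)^{-1/2}$, where $T_0$ is the rotation by $\pi/2$. Direct differentiation gives $D^2\Gamma_x(Tz)=-D^2\Gamma_x(z)$. The map $T$ preserves area and the ellipse $U=\{z^\top\mathsf a(x)^{-1}z<1\}$. By (5.9), $\Lambda(x,-H)=\Lambda(x,H)$. Being sublinear and even, $\Lambda(x,\cdot)$ is a seminorm.

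(iii) *Positivity.* Let $\delta>0$ and $H\ne0$. Then $t^\top Ht\ne0$ for one of the edge directions $t=e_1,e_2,e_1+e_2$. We give the calculation for $t=e_1$. The other cases follow by a unimodular change of variables that preserves the unperturbed triangulation with all diagonals $+$.

Take all diagonals $+$ and shift every second row of nodes by $se_1$, where $|s|\le\delta/2$. The function $\varepsilon_H$ is $1$-periodic in $z_1$ and has mean $-H_{11}/12$ on every row. Therefore $\nabla\varepsilon_H$ has mean zero on every strip between two rows.

The sum of the nodal basis functions of one row has a constant gradient on each strip. By periodicity, $\varepsilon_H$ is thus orthogonal to every nodal basis function in the inner product given by $\mathsf a(x)$. Hence $\chi_H=\varepsilon_H$ on all blocks.

The two triangles of a cell are point reflections of each other. For this configuration, $\Phi_N^x$ therefore tends to

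$$\Phi^{(s)}(H,K)=\tfrac12\big(F(s)+F(-s)\big),$$

where $F(s)$ is the mean of $\mathsf a(x)\nabla\varepsilon_H\cdot\nabla\varepsilon_K$ over the triangle with vertices $(0,0)$, $(1,0)$, $(1+s,1)$. On this triangle,

$$\nabla Iq_H=\Big(\tfrac12H_{11},\ \tfrac12H_{11}s(1+s)+H_{12}(1+s)+\tfrac12H_{22}\Big).$$

Substituting $z=(\tilde z_1+s\tilde z_2,\tilde z_2)$, we see that $F$ is a polynomial of degree at most four. Its quartic term is $\frac14\mathsf a_{22}(x)H_{11}K_{11}s^4$.

Choose $K=D^2\Gamma_x(z^0)$ with $|z^0|=1$ and $K_{11}\ne0$. Then $\Phi^{(s)}(H,K)\ne\Phi^{(0)}(H,K)$ for some admissible $s$. We have $\sigma^x\ge\max\{\Phi^{(s)},\Phi^{(0)}\}$, and both forms are linear in their second argument. By (5.10),

$$\Lambda(x,H)\ge\frac12\int_{|z|=1}\big|(\Phi^{(s)}-\Phi^{(0)})(H,D^2\Gamma_x(z))\big|\,ds(z)>0.\qquad∎$$

### 5.3. Decomposition into independent scales

We keep the lattice point $x$ and the rescaling of Section 5.2. Let $J$ be the largest integer with $2^Jh\le r_0$, and put

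$$\mathcal Q_j=\{-2^j,\dots,2^j-1\}^2,\qquad\mathcal R_j=\mathcal Q_j\setminus\mathcal Q_{j-1}\quad(2\le j\le J).$$

If $N\le2^{j-1}$ is a power of two, then $\mathcal R_j$ splits into $3\cdot4^j/N^2$ index squares of side $N$. We define

$$Y_j^N(H)=N^2\sum_{k\in\mathcal R_j\cap N\mathbb Z^2}\Phi_N^x\big(\tau_k\xi;H,D^2\Gamma_x(k)\big).$$

The summands depend on disjoint sets of variables with indices in $\mathcal R_j$. Each summand, including the factor $N^2$, is bounded by $CN^24^{-j}|H|$. In particular, $|Y_j^N(H)|\le C|H|$.

For $1\le n\le J$, we introduce an inner and an outer sum,

$$U_n=\sum_{j=2}^nY_j^{N_j}\quad\text{with }N_j=2^{\lfloor j/2\rfloor},\qquad U_n'=\sum_{j=n+1}^JY_j^{N_j'}\quad\text{with }N_j'=2^{\lfloor(j-n)/4\rfloor}.$$

They depend on the variables in $\mathcal Q_n$ and in $\mathcal Q_J\setminus\mathcal Q_n$, respectively, and are therefore independent.

**Lemma 6.** *For all $\xi$ and $1\le n\le J$, with $H=D^2w(x)$,*

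$$|Z(x,w)-U_n(H)-U_n'(H)|\le C.$$

*Proof.* Put $\hat\phi(z)=\phi_x(x+hz)$. By (5.3),

$$Z(x,w)=\int\hat{\mathsf a}\nabla\hat e\cdot\nabla(\hat\phi-I\hat\phi)\,dz+O(1),$$

where $I$ is interpolation on the rescaled mesh. The integrand is bounded by $C(1+|z|)^{-2}$ and vanishes for $|z|>C/h$. The part outside the cells of the rings $\mathcal R_2,\dots,\mathcal R_J$ thus contributes $O(1)$.

Consider one ring, with block size $N$. The gaps between its blocks contribute $O(1/N)$. Replacing $\hat{\mathsf a}$ by $\mathsf a(x)$ costs $O(2^jh)$.

On the ring, $\hat\phi$ equals $\Gamma_{x,1}$ up to a constant. On the block with index $k$, we therefore have

$$|D^2\hat\phi-K|\le CN2^{-3j},\qquad K=D^2\Gamma_x(k).$$

Replacing $\hat\phi-I\hat\phi$ by $\varepsilon_K$ on all blocks costs $O(N2^{-j})$. By Lemma 5 with $R=2^{j+1}$, the ring contributes

$$Y_j^N(H)+O\big(N^{-1/4}+N2^{-j}+2^jh\big).$$

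For our block sizes, the sum of these errors over $j$ is bounded independently of $n$ and $J$. ∎

**Lemma 7.** *There is a constant $C_1$ such that the following holds for $1\le n\le J$.*

(i) *For all $\xi$ and $|H|\le1$, $U_n(H)\le n\log2\,\Lambda(x,H)+C_1$.*

(ii) *For $|H|\le1$, the event $\mathcal F_n=\{U_n(H)\ge n\log2\,\Lambda(x,H)-C_1\}$ has probability at least $\exp(-C_14^n)$.*

(iii) *The event $\mathcal G_n=\{|U_n'(H)|\le C_1|H|\text{ for all }H\}$ has probability at least $1-\frac12\exp(-4^n)$.*

*Proof.* (i) The summands of $Y_j^N$ can be maximized separately. We use (3.4) and compare the resulting Riemann sum with the integral (5.9) over a square annulus. This gives

$$\max_\xi Y_j^N(H)=N^2\sum_k\sigma_N^x\big(H,D^2\Gamma_x(k)\big)=\log2\,\Lambda(x,H)+O(N^{-1/4}+N2^{-j}).$$

The errors are summable for $N=N_j$. Different rings use different variables, so that

$$\max_\xi U_n(H)=n\log2\,\Lambda(x,H)+O(1).\tag{5.11}$$

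(ii) Let $\xi^*$ attain this maximum. Suppose that

$$s_k=s_k^*,\qquad|\beta_k-\beta_k^*|\le2^{j-n}\qquad(k\in\mathcal R_j,\ 2\le j\le n).$$

By Lemma 4, the value of $Y_j^{N_j}$ then differs from its maximum by at most $C2^{j-n}$. Hence $U_n(H)$ is within $O(1)$ of (5.11).

For a single $k\in\mathcal R_j$, the requirement has probability at least $c\,4^{j-n}$, also when $\delta=0$. The probability of all requirements is at least

$$\exp\Big(-C\sum_{j\le n}4^j(n-j+1)\Big)\ge\exp(-C4^n).$$

(iii) Let $|H|\le1$, $j>n$ and $N=N_j'$. The configurations $\tau_k\xi$ have the same law, and $\Phi_N^x$ is linear in $K$. By (5.9) and (5.10),

$$|\mathbb E\,Y_j^N(H)|\le C\Big|N^2\sum_kD^2\Gamma_x(k)\Big|\le CN2^{-j}.$$

These bounds have a bounded sum over $j$.

Hoeffding's inequality [10] states that a sum of independent variables bounded by $\alpha_k$ deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/(2\sum\alpha_k^2))$. Here $\sum\alpha_k^2\le CN^24^{-j}$. With $t=M2^{-(j-n)/4}$, we obtain

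$$\mathbb P\big(|Y_j^N(H)-\mathbb E\,Y_j^N(H)|>M2^{-(j-n)/4}\big)\le2\exp\big(-cM^24^n2^{j-n}\big).$$

Sum over $j>n$ and over an orthonormal basis of the symmetric matrices. For a sufficiently large constant $M$, the total is at most $\frac12\exp(-4^n)$. Outside this exceptional event, the deviations are summable in $j$. The assertion follows because $U_n'$ is linear in $H$. ∎

### 5.4. Proof of Theorem 1

Since $\Omega_0\Subset\Omega_1$ is arbitrary, the preceding lemmas also hold on a slightly larger set. Moving $x$ to a nearest lattice point changes $Z(x,w)$ by $O(1)$, by (5.1), and $\Lambda_w(x)$ by $O(h)$. We may therefore work with lattice points. Upper bounds for $Z$ give upper bounds for $|Z|$, because $\Lambda_{-w}=\Lambda_w$.

(a) Apply Lemma 6 and Lemma 7(i) with $n=J$, for which $U_J'=0$.

(b), (c) For $R>1/h$, part (b) follows from (a). For $1\le R\le1/h$, put

$$n=\min\big\{J,\ \max\{1,\lceil\log_2R\rceil\}\big\}.$$

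Then $n\log2=\log R+O(1)$ and $4^n\le4R^2$.

On $\mathcal G_n$, Lemma 6 and Lemma 7(i) give the bound in (b) for all $w$. If $n=J$, this event is certain. Otherwise $4^n\ge R^2$, and it fails with probability at most $e^{-R^2}$.

On $\mathcal F_n\cap\mathcal G_n$, we obtain the bound in (c). By independence, this event has probability at least $\frac12\exp(-4C_1R^2)$. It depends only on the variables in $\mathcal Q_J$, as required.

(d) There are $O(h^{-2})$ lattice points. Apply (b) to each of them with $R^2=(b+3)|\log h|$.

(e) Let $n$ be the largest integer with $C_14^n\le\frac14|\log h|$. Let $n'\ge n$ be the smallest integer with $4^{n'}\ge(b+3)|\log h|$. Then

$$n\log2=\tfrac12\log|\log h|+O(1),\qquad n'-n\le C,\qquad n'\le J.$$

The disc $D$ contains at least $ch^{-1}4^{-n}\ge h^{-1/2}$ lattice points $x'$ whose index squares $x'/h+\mathcal Q_n$ are disjoint. The corresponding events $\mathcal F_n$, taken with $H=D^2w(x')$, are independent. Each has probability at least $h^{1/4}$. The probability that none of them occurs is therefore at most $\exp(-h^{-1/4})$.

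The probability that $\mathcal G_{n'}$ fails at some lattice point of $D$ is $O(h^{b+1})$. Thus, with probability at least $1-h^b$, both $\mathcal F_n$ and $\mathcal G_{n'}$ occur at some $x'\in D$. Since $|U_{n'}-U_n|\le C(n'-n)$, Lemma 6 gives

$$Z(x',w)\ge U_{n'}(H)-C\ge U_n(H)-C\ge\tfrac12\Lambda_w(x')\log|\log h|-C.$$

Finally, $\Lambda_w(x')=\Lambda_w(x)+O(h^{1/2})$. This completes the proof. ∎

## References

[1] A. Abdulle and G. Garegnani. A probabilistic finite element method based on random meshes: Error estimators and Bayesian inverse problems. arXiv:2103.06204, 2021.

[2] V. B. Andreev. The logarithmic factor in the $L_\infty$-norm error estimate for linear finite elements is sharp (in Russian). *Semin. I. Vekua Inst. Appl. Math. Rep.*, 4(3):17–20, 1989.

[3] H. Blum, Q. Lin, and R. Rannacher. Asymptotic error expansion and Richardson extrapolation for linear finite elements. *Numer. Math.*, 49:11–37, 1986.

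[4] S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, New York, 1994.

[5] G. Dal Maso and L. Modica. Nonlinear stochastic homogenization and ergodic theory. *J. Reine Angew. Math.*, 368:28–42, 1986.

[6] R. G. Durán. Quasi-optimal estimates for finite element approximations using Orlicz norms. *Math. Comp.*, 49:17–23, 1987.

[7] P. Erdős and A. Rényi. On a new law of large numbers. *J. Analyse Math.*, 23:103–111, 1970.

[8] P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, Boston, 1985.

[9] R. Haverkamp. Eine Aussage zur $L_\infty$-Stabilität und zur genauen Konvergenzordnung der $H_0^1$-Projektionen. *Numer. Math.*, 44:393–405, 1984.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[11] N. Kopteva. Logarithm cannot be removed in maximum norm error estimates for linear finite elements in 3D. *Math. Comp.*, 88:1527–1532, 2019.

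[12] D. Leykekhman, D. Meidner, and B. Vexler. Optimal error estimates for finite element discretization of elliptic optimal control problems with finitely many pointwise state constraints. *Comput. Optim. Appl.*, 55:769–802, 2013.

[13] P. Merino, F. Tröltzsch, and B. Vexler. Error estimates for the finite element approximation of a semilinear elliptic control problem with state constraints and finite dimensional control space. *ESAIM: M2AN*, 44:167–188, 2010. Section numbers refer to the preprint version.

[14] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 109:517–522, 1990.

[15] R. Rannacher and R. Scott. Some optimal error estimates for piecewise linear finite element approximations. *Math. Comp.*, 38:437–445, 1982.

[16] R. Rannacher and B. Vexler. A priori error estimates for the finite element discretization of elliptic parameter identification problems with pointwise measurements. *SIAM J. Control Optim.*, 44:1844–1863, 2005.

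[17] A. H. Schatz and L. B. Wahlbin. Interior maximum-norm estimates for finite element methods, Part II. *Math. Comp.*, 64:907–928, 1995.
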